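# Bootstrapping with Unpruned Context Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study resampling of stationary categorical time series from a variable length Markov chain (VLMC) fitted without model selection. Its context tree consists of all words that occur at least twice in the sample. This is the tree which the context algorithm grows before it starts to prune. The number of states is proportional to the sample size $n$, and for binary data every fitted transition probability is $0$, $1/2$ or $1$.

We prove that this chain nevertheless gives a consistent bootstrap for smooth functions of means, for every non-constant stationary process whose $\beta$-mixing coefficients decay at a stretched exponential rate. There is no tuning parameter, and no Markov, continuity or positivity assumption. For Markov chains of unknown order, the bootstrap variance has error $n^{-1/2}$ up to a logarithmic factor. Consistency also holds when the process changes with $n$, and simultaneously over a large class of data-driven subtrees. All the fitted chains have polylogarithmic relaxation time.

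*AMS subject classifications.* Primary 62G09; secondary 60J10, 62M05, 62M10.

*Key words and phrases.* Absolute regularity, bootstrap, categorical time series, context algorithm, martingale approximation, overfitting, Poincaré inequality.

*Short title:* Unpruned Context Trees

## 1 Introduction

A bootstrap for a stationary process has to imitate dependence of unknown form. For observations $X_1,\dots,X_n$ in a finite space $\mathcal X$, Bühlmann and Wyner (1999) proposed to simulate from a fitted variable length Markov chain (VLMC). The fit uses a version of Rissanen's (1983) context algorithm, which grows the tree of all words seen at least twice and then prunes it by likelihood ratio tests. They proved validity when the data come from a VLMC with at most about $n^{1/2}$ states, and put the scheme forward as a general alternative to the blockwise bootstrap of Künsch (1989). Two obstacles keep it from the role that Efron's (1979) bootstrap has for independent data.

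*Problem 1:* The theory rests on approximating the conditional law of the next letter, and so needs assumptions about that law. Ferrari and Wyner (2003) and Bühlmann (2002) allow infinite memory, the latter with variance estimates of accuracy $n^{-1/2+\epsilon}$, but they restrict the transition probabilities and the tree. The related scheme of Collet et al. (2005) needs a lower bound on the non-zero transition probabilities and a sufficiently fast exponential continuity rate. For the blockwise bootstrap, mixing is enough.

*Problem 2:* The cut-off for pruning has to be chosen, and the theory lets it grow with $n$. The block length of the blockwise bootstrap poses the same difficulty.

We show that both problems disappear if one does not prune at all. The maximum likelihood fit of the unpruned tree has at least $n/|\mathcal X|$ states, each observed at most $|\mathcal X|$ times, so its transition probabilities are in general inconsistent. Yet the resulting bootstrap is valid for every non-constant process with $\beta$-mixing coefficients $O(\exp(-k^\gamma))$ for some $\gamma>0$ (Theorem 4.1). For Markov chains of unknown order, it estimates the variance at the parametric rate up to a logarithmic factor (Theorem 4.2). For this purpose, model selection can therefore gain at most a power of $\log(n)$.

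Theorem 4.1 also covers pruned trees, chosen from the data by any rule, which have up to $n/\log(n)^A$ nodes, retain the most frequent words and are closed under subwords. No true tree is assumed to exist.

The reason for these results is that the fitted chain runs along the sample and jumps between time points with a common recent past. It copies each letter from a place selected by what precedes it, so the letter should carry a fresh innovation of the true process. The proof has three parts.

1. The jumps connect the sample so well that the chain forgets its position in polylogarithmic time.
2. An energy estimate shows that discarding the remote past at a jump does not affect the limiting variance.
3. Over a polylogarithmic horizon, the copied innovations are indeed fresh. This is the main difficulty, because the same data determine the jumps and supply the letters.

Generating a sequence by searching a sample for the current context goes back to Shannon (1948). Related methods are nearest neighbor and local resampling (Lall and Sharma, 1996; Paparoditis and Politis, 2002), matched blocks (Carlstein et al., 1998), texture synthesis (Levina and Bickel, 2006) and twin surrogates (Thiel et al., 2006). Unbounded contexts are used in compression and language modeling, cf. Cleary and Teahan (1997) and Liu et al. (2024). The consistency results known to us for such resampling schemes let the number of matches or the block length grow. Bouzebda and Trevezas (2026) characterize validity of the empirical transition matrix bootstrap for a fixed countable Markov chain. There, sparsely observed states have vanishing total mass, whereas here they carry all the mass.

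Section 2 defines the fitted chains and the model for the data. Section 3 treats the unpruned tree and its mixing property, and section 4 the bootstrap. Section 5 contains the proofs.

## 2 Variable length Markov chains and dictionaries

We write words in the natural order of time, $x_i^j=x_i\cdots x_j$, so that a suffix is the most recent part of a word. Subwords consist of consecutive letters. The length of $w$ is $|w|$, and $P(w)=\mathbb P[X_1^{|w|}=w]$ for a stationary process with law $P$.

**Definition 2.1** *A dictionary is a finite set $\mathcal D$ of words which contains the empty word and all subwords of its elements. Its context function $c=c_{\mathcal D}$ maps a finite or left-infinite word to its longest suffix in $\mathcal D$.*

Read from right to left, the words of $\mathcal D$ are the nodes of a context tree. A stationary process is a VLMC for $\mathcal D$ if the law of $X_{t+1}$ given the past depends only on $c(X_{-\infty}^t)$. Since $\mathcal D$ is also closed under prefixes,

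$$c(ux)=c(c(u)x)\qquad(x\in\mathcal X).\tag{2.1}$$

Thus the current state and the next letter determine the next state. Trees with this property are studied by Martín et al. (2004) and Cénac et al. (2020).

### 2.1 The fitted chain as a walk on the sample

Arrange the time points $1,\dots,n$ on a circle, so that $n$ is followed by $1$. Let $Y_t$ be the left-infinite word obtained by reading the data around the circle up to $t$.

**Definition 2.2** *For a dictionary with context function $c$, the class of $t$ is $\mathcal C(t)=\{s;\ c(Y_s)=c(Y_t)\}$. The fitted VLMC has states $c(Y_1),\dots,c(Y_n)$ and transition probabilities*

$$\hat p(x|w)=\frac{\#\{t;\ c(Y_t)=w,\ X_{t+1}=x\}}{\#\{t;\ c(Y_t)=w\}}.\tag{2.2}$$

These probabilities maximize the circular likelihood. Given the data, let $(I_j)_{j\in\mathbb Z}$ be the following stationary walk on the circle:

$$\tilde I_j\text{ is drawn uniformly from }\mathcal C(I_j),\qquad I_{j+1}=\tilde I_j+1.$$

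The walk is irreducible and each $I_j$ is uniformly distributed. Put $X_j^*=X_{I_j}$. By (2.1), $c(Y_{I_{j+1}})=c(c(Y_{I_j})X^*_{j+1})$, and iteration gives $c(Y_{I_j})=c((X^*)_{-\infty}^j)$. Hence $(X_j^*)$ is the stationary VLMC with transition probabilities (2.2). An asterisk on a probability or a moment means conditioning on the data.

### 2.2 Nonparametric model and sequences of processes

As in Bühlmann and Wyner (1999), we allow a moving truth: the sample of size $n$ comes from a stationary law $P_n$ on $\mathcal X^{\mathbb Z}$. Let $\beta_n(k)$ be the total variation distance between the joint law of $(X_{-\infty}^0,X_k^\infty)$ and the product of its two marginals. We assume the following, for constants $B<\infty$ and $0<\gamma\le1$.

(A1) $\beta_n(k)\le B\exp(-k^\gamma)$ for all $k,n\in\mathbb N$.

(A2) $\max_{x\in\mathcal X}P_n(x)\le1-1/B$ for all $n\in\mathbb N$.

**Remark 2.1.** For one fixed process, (A2) only excludes constants. Assumption (A1) holds for finitely dependent and for geometrically $\phi$-mixing processes. It also holds for functions of geometrically ergodic Markov chains, such as hidden Markov models and quantized nonlinear autoregressions, cf. Doukhan (1994).

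Throughout, we put $A=800/\gamma$ and $R_n=n/\log(n)^A$. No attempt is made to optimize powers of $\log(n)$.

## 3 The unpruned tree and its mixing property

### 3.1 The unpruned tree

Let $N(w)$ be the number of $t$ such that $w$ is a suffix of $Y_t$. For $2\le r\le n$, the set

$$\mathcal D_r=\{w;\ |w|\le n,\ N(w)\ge r\}$$

is a dictionary. The unpruned fit is obtained in two steps.

**Step 1** Form $\mathcal D_2$.

**Step 2** Estimate the transition probabilities by (2.2).

**Example 3.1** For the data $0,0,1,0,1,1$, the non-empty words in $\mathcal D_2$ are $0,1,01,10$. The classes are $\{1,4\},\{3,5\},\{2\},\{6\}$, with contexts $10,01,0,1$. The chain tosses a fair coin in the first two states and moves deterministically in the other two.

**Remark 3.1.** Up to circular counting, $\mathcal D_2$ is the maximal tree in Step 1 of the algorithm of Bühlmann and Wyner (1999). At terminal nodes, (2.2) is their estimate. At an internal node, (2.2) uses only those occurrences which do not belong to a longer context, whereas their estimate uses all occurrences.

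**Remark 3.2.** If $w$ is the context of $t$ and $|w|<n$, the suffix of $Y_t$ of length $|w|+1$ occurs only once. Unless the circular sample is periodic, every class of $\mathcal D_2$ therefore has at most $|\mathcal X|$ elements. In particular, $\hat p(x|w)\in\{0,1/2,1\}$ for binary data.

### 3.2 Mixing of all fitted chains

**Theorem 3.1** *Assume (A1) and (A2). With probability tending to one,*

$$Var^*(h(I_0))\le\log(n)^A\,\mathbb E^*[(h(I_1)-h(I_0))^2]$$

*for all dictionaries $\mathcal D\subseteq\mathcal D_2$ and all functions $h:\{1,\dots,n\}\to\mathbb R$.*

The state of the fitted VLMC is a function of $I_j$, so the state process satisfies the same Poincaré inequality. Nothing is required of the way in which $\mathcal D$ is selected.

## 4 The bootstrap

The bootstrap sample is a stretch $X_1^*,\dots,X_n^*$ of the fitted chain. It is exactly stationary when the walk starts from a uniformly chosen time point. Statistics are bootstrapped by evaluating them on this sample.

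### 4.1 Consistency for mixing processes

We consider smooth functions of means,

$$T_n=\Phi(U_n),\qquad U_n=(n-d+1)^{-1}\sum_{t=d}^nf(X_{t-d+1}^t),$$

with fixed $f:\mathcal X^d\to\mathbb R^D$ and $\Phi:\mathbb R^D\to\mathbb R$. Put $\theta_n=\mathbb E[U_n]$, $\Sigma_n=nCov(U_n)$ and $\theta_n^*=\mathbb E^*[U_n^*]$.

(B1) $\Phi$ is continuously differentiable near the closure of $\{\theta_n;\ n\in\mathbb N\}$, and $\liminf_n\nabla\Phi(\theta_n)'\Sigma_n\nabla\Phi(\theta_n)>0$.

Let $\mathfrak D_n$ be the collection of

- the dictionaries $\mathcal D_r$ with $2\le r\le R_n$, and
- all dictionaries $\mathcal D$ with $\mathcal D_{R_n}\subseteq\mathcal D\subseteq\mathcal D_2$ and $|\mathcal D|\le R_n$.

**Theorem 4.1** *Assume (A1) and (A2). The following hold uniformly over $\mathcal D\in\mathfrak D_n$, and in particular for the unpruned tree $\mathcal D_2$.*

*(i) $nCov^*(U_n^*)-\Sigma_n=o_P(1)$.*

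*(ii) If also (B1) holds, then*

$$\sup_{x\in\mathbb R}\big|\mathbb P^*[n^{1/2}(T_n^*-\Phi(\theta_n^*))\le x]-\mathbb P[n^{1/2}(T_n-\Phi(\theta_n))\le x]\big|=o_P(1).$$

Uniformly means that the maximum over $\mathfrak D_n$ is $o_P(1)$, so $\mathcal D$ may be chosen from the data. The choice $\mathcal D_2$ requires no knowledge of $B$ or $\gamma$.

**Remark 4.1.** Suppose that some pruning rule returns a subtree of $\mathcal D_2$ with at most $n/\log(n)^{2A}$ nodes. Add all prefixes of these nodes and the words of $\mathcal D_{R_n}$. By the depth bound after (5.1), the result belongs to $\mathfrak D_n$ with probability tending to one.

**Remark 4.2.** The theorem makes no claim about trees which are not closed under subwords, or about trees with more than $R_n$ nodes other than the $\mathcal D_r$. We do not know whether a polynomial mixing rate suffices, as it does for the blockwise bootstrap.

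### 4.2 Accuracy for Markov chains of unknown order

**Theorem 4.2** *Let $P_n=P$ be a fixed non-constant stationary Markov chain of finite order $k_0$, irreducible and aperiodic on the words of length $k_0$ with positive probability. Let $f$ be real-valued. There is an absolute constant $A'$ such that the bootstrap from the unpruned tree satisfies*

$$nVar^*(U_n^*)-nVar(U_n)=O_P(n^{-1/2}\log(n)^{A'}).$$

For comparison, the ordinary blockwise bootstrap with optimal block length has in general an error of order $n^{-1/3}$, cf. Künsch (1989).

## 5 Proofs

We drop the index $n$ from $P_n$ and $\beta_n$, and take $n$ large. Put $a=|\mathcal X|$, $\mathcal F_t=\sigma(X_s;\ s\le t)$ and

$$q=\lceil\log(n)^{6/\gamma}\rceil,\qquad\Lambda=q^{61},\qquad J=q^{62}.$$

Then $nq^{-134}\le R_n\le nq^{-130}$. Constants $C$ do not depend on $n$. We write $\tilde O(x)$ for $O(xq^M)$ with some absolute constant $M$. A quantity is *negligible* if it is $O(n^{-M})$ for every $M$. The symbols $\mathbb P$ and $\mathbb E$ include the randomness of the resampling.

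If $k$ variables are determined by time intervals at mutual distance at least $l$, their joint law is within $(k-1)\beta(l)$ of the product law. For $l\ge q$ and $k\le n$ this error is negligible, and we call the variables *nearly independent*.

For functions on the circle, let $\langle h,h'\rangle=n^{-1}\sum_th(t)h'(t)$, with norm $\|h\|$, and let $\bar h=h-\langle h,1\rangle$. Let $Sh(t)=h(t+1)$, and let $\Pi$ be the orthogonal projection which averages over classes. The walk has transition operator $Q=\Pi S$. Its Dirichlet form $\mathcal E(h)=\langle h,h-Qh\rangle$ satisfies

$$2\mathcal E(h)=\mathbb E^*[(h(I_1)-h(I_0))^2]=\|h-\Pi h\|^2+\|Sh-\Pi h\|^2.$$

**Lemma 5.1** *For all $k\in\mathbb N$,*

$$\mathbb E\max_{y\in\mathcal X^k}\mathbb P[X_1^k=y|\mathcal F_0]\le\rho(k):=C\exp(-k^{\gamma/3}).$$

Proof: The left side is $\mathbb P[X_1^k=y]$ for some $\mathcal F_0$-measurable word $y$. With $l=\lfloor k^{1/2}\rfloor$, compare only the letters at times $l,2l,\dots,l^2$. This gives the bound $(1-1/B)^l+l\beta(l)$. □

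For $s<t$, the equation $X_{s-k+1}^s=X_{t-k+1}^t$ determines its right side from $X_{-\infty}^{t-k}$. Hence

$$P(w)\le\rho(|w|),\qquad\mathbb P[X_{s-k+1}^s=X_{t-k+1}^t]\le\rho(k)\quad(s\ne t).\tag{5.1}$$

If a word of length $q$ occurs twice on the circle, a word of length $\lfloor q/3\rfloor$ occurs twice in $X_1^n$. Thus all words of $\mathcal D_2$ are shorter than $q$, except with negligible probability.

We may therefore impose $|w|\le q$ in the definition of $\mathcal D_r$, and do so from now on. Only the last $q$ letters of $Y_t$ then matter. For $t\ge q$ they are $X_{t-q+1}^t$.

**Proof of Theorem 3.1.**

The picture is that of a cycle with a random matching, cf. Bollobás and Chung (1988). Here the matching consists of the two-element classes of $\mathcal D_2$.

Put $\eta=q^{-8}$ and $b=q^{15}$. Divide $\{1,\dots,n\}$ into $n_0$ intervals, called arcs, with lengths between $b$ and $2b$. We show that, with probability tending to one,

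$$\text{every union of }k\le n_0/2\text{ arcs is joined to its complement by at least }k\text{ two-element classes.}\tag{5.2}$$

Let $W_t$ be the shortest suffix $w$ of $X_{-\infty}^t$ with $P(w)\le\eta/n$. By (5.1), $|W_t|\le q$. Let $\mathcal W$ be the set of possible values. No element of $\mathcal W$ is a proper suffix of another, and $\mathbb P[W_t=w]=P(w)$ for $w\in\mathcal W$. Deleting the first letter of $w$ gives a word with probability above $\eta/n$, so $|\mathcal W|\le aqn/\eta$.

Call $t$ *clean* if $W_u\ne W_t$ for $0<|u-t|\le2q$. With $l=\lceil\log(n)^{1/2}\rceil$, this fails with probability at most $a^l\eta/n+4q\rho(l)=o(1)$. Thus $\nu(w)=\mathbb P[W_t=w,\ t\text{ clean}]$ has total mass at least $1/2$, and

$$\nu(w)\le\eta/n,\qquad\sum_w\nu(w)^2\ge\frac1{4|\mathcal W|}\ge\frac{\eta}{4aqn}.$$

*Matches between arcs.* Call the multiples of $6q$ *marks*. The pair consisting of $W_t$ and the indicator that $t$ is clean depends on $X_{t-3q+1}^{t+2q}$. These pairs are nearly independent over the marks, so we may treat them as i.i.d.

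Fix a union $\mathcal S$ of $k\le n_0/2$ arcs. It contains at least $kb/(7q)$ marks, and its complement contains $n_1\ge n/(28q)$ marks. Let $F$ be the $\nu$-mass of the set of words $W_t$ at clean marks outside $\mathcal S$. Then

$$\mathbb E[F]=\sum_w\nu(w)\{1-(1-\nu(w))^{n_1}\}\ge\frac{n_1}2\sum_w\nu(w)^2\ge2\eta q^{-3}.$$

One mark changes $F$ by at most $\eta/n$. The bounded differences inequality (McDiarmid, 1989) gives $\mathbb P[F<\eta q^{-3}]\le\exp(-2nq^{-6})$.

Given the marks outside $\mathcal S$, the number of clean marks in $\mathcal S$ whose word lies in this set is binomial. If $F\ge\eta q^{-3}$, its mean is at least $kq^3/7$, and it is below $kq^3/14$ with probability at most $\exp(-kq^3/56)$.

There are at most $2^{n/b}$ unions, and at most $n^k$ of them have $k$ arcs. So with probability tending to one, every such $\mathcal S$ contains at least $kq^3/14$ clean marks which share their word with a clean mark outside $\mathcal S$.

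*Third occurrences.* Call $s,t,u\in\{1,\dots,n\}$ a *triple* if their mutual distances exceed $2q$ and $W_s=W_t=W_u$. For given times, this has probability at most $2(\eta/n)^2$. The expected number of triples with two members within distance $3b$ is thus $O(b\eta^2)=o(1)$, and we may assume that there are none.

Let $\mathcal W'$ be the set of words $w$ such that $w=W_t=W_u$ for some $t,u\in\{1,\dots,n\}$ with $|t-u|>2q$. Its mass $\sum_{w\in\mathcal W'}P(w)$ has expectation at most $2\eta^2$. So it is at most $q\eta^2=1/b$ with probability tending to one.

For a given arc, consider the subset of $\mathcal W'$ formed using only times at distance more than $2q$ from the arc. This subset and the words at the marks of the arc are nearly independent. There are at most $b$ such marks. The probability that the subset has mass at most $1/b$ and is hit by $q$ of them is therefore at most $1/q!$ plus a negligible term. A union bound shows that, with probability tending to one, no arc has more than $q$ marks which belong to triples.

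Each $\mathcal S$ now contains at least $kq^3/14-kq$ clean marks $s$ which belong to no triple and have a clean partner $t\notin\mathcal S$. For such a pair, $s$ and $t$ are the only times $u\in\{1,\dots,n\}$ with $W_u=W_s$. In particular, different pairs have different words. Fewer than $q$ of these words are suffixes of some $Y_u$ with $u<q$. For each remaining word $N(W_s)=2$, so that $\{s,t\}$ is a class of $\mathcal D_2$. This proves (5.2).

*The Poincaré inequality.* Consider the multigraph whose vertices are the arcs and whose edges are the two-element classes of $\mathcal D_2$. Its degrees are at most $2b$. By (5.2) and Cheeger's inequality, cf. Levin and Peres (2017, Ch. 13), the second eigenvalue of its Laplacian is at least $1/(4b)$.

Given $h$, let $h_0$ be constant on arcs and agree with $h$ at the first point of each arc. Then $\|h-h_0\|\le2b\|Sh-h\|$. With $\Pi_2$ the projection for $\mathcal D_2$, the eigenvalue bound gives

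$$n\|\bar h_0\|^2\le8b^2\sum_{\text{edges }\{s,t\}}(h_0(s)-h_0(t))^2\le16b^2n\|h_0-\Pi_2h_0\|^2.$$

Therefore

$$\|\bar h\|\le4b\|h-\Pi_2h\|+2b(4b+1)\|Sh-h\|.$$

The classes of any $\mathcal D\subseteq\mathcal D_2$ are unions of classes of $\mathcal D_2$. Hence $\|h-\Pi_2h\|^2\le\|h-\Pi h\|^2\le2\mathcal E(h)$. Also $\|Sh-h\|^2\le4\mathcal E(h)$. Since $Cb^4\le\Lambda$,

$$\|\bar h\|^2\le\Lambda\,\mathcal E(h).\tag{5.3}$$

This proves the theorem. □

We record two consequences of (5.3). Let $G=(\mathrm{Id}-Q)^{-1}$ on functions with mean zero. Applying (5.3) to $Gh$ gives

$$\|Gh\|\le\Lambda\|h\|,\tag{5.4}$$

and the same bound holds for the adjoint $G^\top$.

Next, $Q_1=(\mathrm{Id}+Q)/2$ satisfies $\|Q_1h\|^2\le\|h\|^2-\mathcal E(h)/2$. So $Q_1^J$ has norm at most $e^{-q/4}$ on functions with mean zero. Expanding $G=\frac12\sum_{i<J}Q_1^i+Q_1^JG$ yields

$$G=\sum_{j=0}^{J-1}\alpha_jQ^j+\text{an operator of negligible norm},\qquad\alpha_j=\mathbb P[\mathrm{Bin}(J,\tfrac12)>j].\tag{5.5}$$

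As $\|h\|_\infty\le n^{1/2}\|h\|$ and $\sum_j\alpha_j=J/2$, we also get $\|Gh\|_\infty\le J\|h\|_\infty$.

**Proof of Theorem 4.1.**

Until the last paragraph of this proof, $f$ is real-valued, centered under $P$ and bounded by one. Put $f_t=f(X_{t-d+1}^t)$ and $\sigma_n^2=\sum_{j\in\mathbb Z}\mathbb E[f_0f_j]$. By (A1), $\sigma_n^2$ is bounded and $nVar(U_n)=\sigma_n^2+O(1/n)$.

We use the martingale approximation of Gordin (1969). Let

$$g_t=\sum_{j=1}^q\mathbb E[f_{t+j}|\mathcal F_t],\qquad m_t=f_t+g_t-\mathbb E[f_t+g_t|\mathcal F_{t-1}].$$

Both are $O(q)$, and $f_t=m_t+g_{t-1}-g_t+e_t$, where $e_t=\mathbb E[f_{t+q}|\mathcal F_{t-1}]$ has negligible second moment. For fixed $k$, let $g_t^{[k]}=\sum_{j=1}^k\mathbb E[f_{t+j}|X_{t-k+1}^t]$.

**Lemma 5.2** *(i) $\mathbb E[g_0^2]$ is bounded, and $\lim_{k\to\infty}\limsup_{n\to\infty}\mathbb E[(g_0-g_0^{[k]})^2]=0$.*

*(ii) Both $n^{-1}\sum_{t=1}^n(f_t^2+2f_tg_t)$ and $n^{-1}\sum_{t=1}^nm_t^2$ equal $\sigma_n^2+o_P(1)$.*

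Proof: For $j\ge d$, the $L_2$-norm of $\mathbb E[f_j|\mathcal F_0]$ is at most $(2\beta(j-d+1))^{1/2}$, which has a summable bound. So (i) follows if, for fixed $j$,

$$\mathbb E\big[(\mathbb E[f_j|\mathcal F_0]-\mathbb E[f_j|X_{-k+1}^0])^2\big]\to0\qquad(k\to\infty)$$

uniformly in $n$. Let $\mathsf h_k$ be the conditional entropy of $X_1$ given $X_{-k+1}^0$. By Pinsker's inequality and the chain rule, the left side is at most $2j(\mathsf h_k-\mathsf h_\infty)$ for $k\ge d$.

Write $\mathsf I$ for mutual information. For $l<k$,

$$k(\mathsf h_k-\mathsf h_\infty)\le\mathsf I(X_1^k;\mathcal F_0)\le l\log(a)+\mathsf I(X_{l+1}^k;\mathcal F_0).$$

By Berbee's (1979) coupling, $X_{l+1}^k$ equals a copy independent of $\mathcal F_0$ except with probability at most $\beta(l)$. Fano's inequality, cf. Cover and Thomas (1991), then bounds the last term by $\log(2)+\beta(l)k\log(a)$. Taking $l=\lfloor k^{1/2}\rfloor$ proves (i).

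Both averages in (ii) have expectation $\sigma_n^2+o(1)$. For the second, use $\mathbb E[m_0^2]=\mathbb E[(f_0+g_0)^2]-\mathbb E[(g_{-1}+e_0)^2]$. Now replace $g$ by $g^{[k]}$, and $m_t$ by $f_t+g_t^{[k]}-g_{t-1}^{[k]}$. For fixed $k$, the resulting averages have variance $O(1/n)$. By (i), the replacement error is small in $L_1$ when $k$ is large. □

We regard $g$ and $m$ as functions of $t\in\{1,\dots,n\}$. We write $f(t)$ and $g^{[k]}(t)$ for the functions $f$ and $g^{[k]}$ evaluated on the last letters of $Y_t$. Wrapping around affects only a bounded number of points. Thus $\langle f,1\rangle=O_P(n^{-1/2})$ and, on the circle,

$$f=m+S^{-1}g-g+e,\qquad\mathbb E\|e\|^2=\tilde O(1/n).\tag{5.6}$$

On the event (5.3), define

$$\varphi=G\bar f,\qquad\psi=G^\top\bar f,\qquad\xi_j=\varphi(I_j)-Q\varphi(I_{j-1}).$$

Given the data, the $\xi_j$ are stationary martingale differences, bounded by $4J$, with variance

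$$\sigma_*^2=\|\varphi\|^2-\|Q\varphi\|^2=2\langle\bar f,G\bar f\rangle-\|\bar f\|^2.\tag{5.7}$$

**Lemma 5.3** *Suppose that (5.3) holds and $\mathcal D_r\subseteq\mathcal D\subseteq\mathcal D_2$. Then*

$$\mathbb E^*\Big[\Big(n^{1/2}(U_n^*-\theta_n^*)-n^{-1/2}\sum_{j=1}^n\xi_j\Big)^2\Big]\le C\Lambda^2r/n,$$

*and $n^{-1}\sum_{j=1}^n\mathbb E^*[\xi_j^2|I_{j-1}]$ has bootstrap variance $\tilde O(1/n)$.*

Proof: We have $\sum_{j=1}^n\bar f(I_j)=\sum_{j=1}^n\xi_j+Q\varphi(I_0)-Q\varphi(I_n)$, and $\|\varphi\|\le\Lambda$. The same decomposition for a general function $h$ gives

$$Var^*\Big(n^{-1/2}\sum_{j=1}^nh(I_j)\Big)\le9\Lambda^2\|h\|^2.\tag{5.8}$$

This proves the second assertion.

For the first, it remains to control $z_j=f((X^*)_{j-d+1}^j)-f(I_j)$. This vanishes unless the context of $I_j$ is shorter than $d$. At most $a^dr$ points have such a context, because their last $d$ letters form a word with count below $r$. Hence $\mathbb E^*[z_j^2]\le Cr/n$.

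Successive conditioning writes $z_j$ as a sum of $d$ martingale differences and a function of $I_{j-d}$, each with second moment at most $\mathbb E^*[z_j^2]$. By (5.8), $Var^*(n^{-1/2}\sum_jz_j)\le C\Lambda^2r/n$. Using $n$ instead of $n-d+1$ summands causes a further error $O(n^{-1/2})$. □

**Lemma 5.4** *If (5.3) holds, then*

$$\big|\sigma_*^2-\|\bar f\|^2-2\langle\bar f,g\rangle\big|\le2|\langle\psi,Qm\rangle|+2\Lambda\|e\|+2(\sigma_*^2+1)^{1/2}\|g-\Pi g\|.$$

Proof: By (5.7), $\sigma_*^2=\|\bar f\|^2+2\langle\psi,Qf\rangle$. Since $QS^{-1}=\Pi$, (5.6) gives

$$Qf=Qm+Qe+(g-Qg)-(g-\Pi g).$$

We have $\|\psi\|\le\Lambda$ and $\langle\psi,g-Qg\rangle=\langle\bar f,g\rangle$. Finally, $\langle\psi,g-\Pi g\rangle=\langle\psi-\Pi\psi,g-\Pi g\rangle$, and

$$\|\psi-\Pi\psi\|^2\le2\mathcal E(\psi)=2\langle\psi,\bar f\rangle=\sigma_*^2+\|\bar f\|^2.\qquad\square$$

The last step is an energy estimate in the spirit of Kipnis and Varadhan (1986). It matters because no factor $\Lambda$ multiplies $\|g-\Pi g\|$, which may tend to zero slowly.

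For $\mathcal D\in\mathfrak D_n$, the function $g^{[k]}$ is constant on each class whose context has length at least $k$. The other classes contain at most $a^kR_n$ points. Hence

$$\|g-\Pi g\|\le\|g-g^{[k]}\|+k(a^kR_n/n)^{1/2}.$$

By Lemma 5.2, $\|g-\Pi g\|=o_P(1)$ uniformly over $\mathfrak D_n$, and $\|\bar f\|^2+2\langle\bar f,g\rangle=\sigma_n^2+o_P(1)$. We shall prove

$$\max_{\mathcal D\in\mathfrak D_n}|\langle\psi,Qm\rangle|=o_P(1).\tag{5.9}$$

Lemma 5.4 then shows first that $\max_{\mathcal D}\sigma_*=O_P(1)$, and next that

$$\max_{\mathcal D\in\mathfrak D_n}|\sigma_*^2-\sigma_n^2|=o_P(1).\tag{5.10}$$

*Dictionaries with at most $R_n$ words.* We may assume that all words of $\mathcal D_2$ are shorter than $q$. Every class then has the form

$$\{t;\ Y_t\text{ ends in }xw\text{ for some }x\in\mathcal X'\},\qquad|w|<q,\ \mathcal X'\subseteq\mathcal X.$$

Fix $(w,\mathcal X')$. For $q\le t<n$, the indicator $\chi_t$ of this set is $\mathcal F_t$-measurable. Summing over this range of $t$, the Azuma-Hoeffding supermartingale gives, for $1\le k\le n$,

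$$\mathbb P\Big[\sum\chi_t=k,\ \Big|\sum\chi_tm_{t+1}\Big|>Cq^2k^{1/2}\Big]\le2e^{-q^2}.$$

There are at most $2^aa^qn$ choices of $(w,\mathcal X',k)$. The $q$ omitted points contribute $O(q^2)$ to a class sum. Thus, except with negligible probability, $|\sum_{t\in\mathcal C}m(t+1)|\le Cq^2|\mathcal C|^{1/2}$ for all classes of all dictionaries. It follows that $\|Qm\|^2\le Cq^4|\mathcal D|/n$. For $|\mathcal D|\le R_n$ we get $|\langle\psi,Qm\rangle|\le\Lambda\|Qm\|=O(q^{-2})$.

*The remaining dictionaries.* Since $|\mathcal D_r|\le qn/r$, only the $\mathcal D_r$ with integer $2\le r\le q^{140}$ are left. Now $\|Qm\|$ need not be small. By (5.5), up to a negligible term,

$$\langle\psi,Qm\rangle=\sum_{j<J}\alpha_j\big(\langle f,Q^{j+1}m\rangle-\langle f,1\rangle\langle m,1\rangle\big).$$

There are only $\tilde O(1)$ pairs $(r,j)$. So (5.9) follows from the next result.

**Theorem 5.1** *For every $M$, uniformly in $2\le r\le q^{140}$ and $0\le j\le J$, the operator $Q$ of $\mathcal D_r$ satisfies*

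$$\mathbb E[\langle f,Q^{j+1}m\rangle^2]=O(q^{-M}).$$

We prepare the proof with a construction and two lemmas.

Put $\kappa=q^{143}$. The set $\mathcal V=\{w;\ P(w)\ge\kappa/n\}$ is a non-random dictionary with at most $qn$ words, all shorter than $q$. Let $V_t=c_{\mathcal V}(Y_t)$, and call the sets $\{t;\ V_t=v\}$ *cells*. If $V_t=v$, then $Y_t$ ends in a word $xv\notin\mathcal V$. Thus

$$\mathbb P[V_t=v]\le a\kappa/n,\qquad\mathbb P[|V_t|<k]\le a^{k+1}\kappa/n\qquad(q\le t\le n).\tag{5.11}$$

Let $\Omega$ be the event that every cell has at most $3q\kappa$ points, and that every word of $\mathcal V$ ends at no fewer than $q^{140}$ points in each third of $\{q,\dots,n\}$. Split $\{q,\dots,n\}$ into residue classes modulo $2q$. Near independence and Chernoff's bounds within each residue class show that $\mathbb P[\Omega^c]$ is negligible.

Fix $r$ and $j$, and put $\tau=\tilde I_j$. A possible path $(I_0,\tilde I_0,\dots,I_j,\tilde I_j)$ has probability $n^{-1}\prod_{i=0}^j|\mathcal C(I_i)|^{-1}$. We can therefore generate it backwards. Draw $\tau$ uniformly, independently of the data. For $i=j,\dots,0$, draw $I_i$ uniformly from $\mathcal C(\tilde I_i)$ by means of an independent uniform variable $\zeta_i$, and put $\tilde I_{i-1}=I_i-1$.

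We now construct a second walk which does not see the data just after $\tau$. Let $L$ be an independent integer, uniform in $[n^{1/2},2n^{1/2}]$, and let $\Delta=\{\tau+1,\dots,\tau+L\}$. We disregard the event $\tau\notin[q,n-3n^{1/2}]$. Its probability $O(n^{-1/2})$ is absorbed in all bounds below.

Group the points outside $\Delta$ by their longest suffix, of length at most $q$, which ends at $r$ or more points outside $\Delta$. Make each point of $\Delta$ a singleton. Call these groups the *modified classes*. The second walk $(I_i',\tilde I_i')$ is generated backwards from the same $\tau$ and $\zeta_i$, using the modified classes.

On $\Omega$, every word of $\mathcal V$ has count at least $r$ outside $\Delta$. Hence both the classes and the modified classes are contained in cells. A suffix of $Y_t$ longer than $V_t$ ends only at points in the cell of $t$. So *in a cell which does not meet $\Delta$, the classes and the modified classes coincide*.

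Let $\mathcal G$ be generated by $\tau$, $L$, the $\zeta_i$, $X_{-\infty}^\tau$ and $X_{\tau+L-2J}^\infty$. The second walk can enter $\Delta$ only at its right end, and moves at most $J$ steps inside it. Thus the modified classes, the second walk and the last $q$ letters at each point it visits are $\mathcal G$-measurable.

Given $\tau$ and $L$, the pieces $X_{-\infty}^{\tau+L-3J}$ and $X_{\tau+L-2J}^\infty$ are nearly independent. Up to a negligible expected total variation distance, therefore,

$$\mathcal L(X_{\tau+1}^{\tau+L-3J}\,|\,\mathcal G)=\mathcal L(X_{\tau+1}^{\tau+L-3J}\,|\,\tau,L,X_{-\infty}^\tau).\tag{5.12}$$

Record the first walk in the words $H_i=V_{I_0}X_{I_1}\cdots X_{I_i}$, and the second in the analogous words $H_i'$. On $\Omega$, (2.1) for $\mathcal V$ shows that $V_{I_i}$ is a suffix of $H_i$, and $V_{I_i'}$ of $H_i'$.

Put $\ell_0=\lceil\log(n)^{1/4}\rceil$ and $\ell=\ell_0^2$. Call a word *rare* if its length is at least $2\ell$. A word $H$ *ends in a repeat* if some rare suffix of $H$ is also a suffix of a proper prefix of $H$.

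**Lemma 5.5** *Outside an event of probability at most $\epsilon_n$, either the two walks coincide, or both $H_j$ and $H_j'$ end in a repeat. Here $\epsilon_n=O(q^{-M})$ for every $M$.*

Proof: Suppose that $\Omega$ holds and the walks differ. Then there is a largest $i\le j$ such that the cell of $\tilde I_i$ meets $\Delta$. For this $i$ we have $\tilde I_i=\tilde I_i'$, so that

$$v:=V_{I_i}=V_{I_i'}=V_{\tau+k}\quad\text{for some }1\le k\le L.$$

*Case $k>L-3J$.* The cells visited by the first walk contain at most $3q\kappa(J+1)$ points, and they do not depend on $L$. The probability over $L$ that one of these points is among the last $3J$ points of $\Delta$ is $\tilde O(n^{-1/2})$.

*Case $2q<k\le L-3J$.* By (5.12) and (A1), $V_{\tau+k}$ is independent of $\mathcal G$ up to a negligible error. By (5.11), it equals the $\mathcal G$-measurable word $V_{I_i'}$ with probability $\tilde O(1/n)$. Summing over $i$ and $k$ gives $\tilde O(n^{-1/2})$.

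*Case $k\le2q$.* Write $v=v'v''$ with $|v''|=\min(k,|v|)$. Suppose that $v'$ is rare. It belongs to $\mathcal V$ and is a suffix of $Y_\tau$. So it is a suffix of $V_\tau=V_{I_j}=V_{I_j'}$, and hence of $H_j$ and $H_j'$. It also ends $k\ge1$ letters before the end of $H_i$ and of $H_i'$. Thus both records end in a repeat.

It remains to bound, for each of the $\tilde O(1)$ pairs $(i,k)$ in the last case, the probability that $v'$ is not rare. Then either $|V_{\tau+k}|<3\ell$, or $k\ge\ell$ and $X_{\tau+k-\ell+1}^{\tau+k}$ equals the last $\ell$ letters of $V_{I_i'}$. By (5.11), (5.12) and Lemma 5.1, this has probability at most $a^{3\ell+1}\kappa/n+\rho(\ell)$ plus a negligible term. □

The fitted chain has many deterministic transitions, so it is not obvious that repeats are unlikely. The next proof shows that a first repeat requires either improbable random choices, or a stretch of the data which was guessed in advance.

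**Lemma 5.6** *The probability that one of $H_0,\dots,H_J$ ends in a repeat is $O(q^{-M})$ for every $M$.*

Proof: Each $I_i$ is uniform and independent of the data. By (5.11), we may assume that $\Omega$ holds and that $|V_{I_i}|\ge\ell$ for all $i\le J$.

Let $j$ be the first index for which $H_j$ ends in a repeat. For some lag $1\le\lambda\le J+q$, each of the last $2\ell$ letters of $H_j$ equals the letter $\lambda$ places earlier. It suffices to bound the probability for fixed $j$ and $\lambda$.

If $j<\ell$, the last $\ell$ letters of $V_{I_0}$ are repeated within $V_{I_0}$ at lag $\lambda$. By (5.1), this has probability at most $\rho(\ell)+q/n$.

Let $j\ge\ell$. For $|H|\ge\lambda$, let $y_k(H)$ be the word of length $k$ which continues $H$ with period $\lambda$. In its last $\ell$ steps, the walk emits $y_\ell(H_{j-\ell})$. Put

$$\hat p_i=\hat p(X_i^*|c(Y_{I_{i-1}})),\qquad\pi=\prod_{i=j-\ell+1}^j\hat p_i.$$

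Given the data and the walk up to $I_{j-\ell}$, the probability of emitting a prescribed word is the value of $\pi$ for that word. So the part of our event on which $\pi\le e^{-\ell_0/4}$ has probability at most $e^{-\ell_0/4}$.

Suppose that $\pi>e^{-\ell_0/4}$. We use the Jaccard metric $\mathrm{dist}(K,K')=|K\triangle K'|/|K\cup K'|$ on non-empty subsets of the circle, cf. Levandowsky and Winter (1971). It is invariant under rotation, and equals one exactly for disjoint sets.

For $K=\mathcal C(I_{i-1})+1$ and $K'=\mathcal C(I_i)$, (2.1) gives $|K\cap K'|\ge\hat p_i|K|$. Using $1-x\le\log(1/x)$,

$$\mathrm{dist}(K,K')\le\log\frac{|K|}{|K\cap K'|}+\log\frac{|K'|}{|K\cap K'|}\le2\log\frac1{\hat p_i}+\log\frac{|\mathcal C(I_i)|}{|\mathcal C(I_{i-1})|}.$$

The sum over the last $\ell$ steps is at most $\ell_0/2+\log(3q\kappa)<\ell_0$. Divide these steps into $\ell_0$ stretches of length $\ell_0$. On one stretch the sum is below one. By the triangle inequality, there are $i\in[j-\ell,j-\ell_0]$ and $s\in\mathcal C(I_i)$ with $s+\ell_0\in\mathcal C(I_{i+\ell_0})$.

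The word $V_{s+\ell_0}=V_{I_{i+\ell_0}}$ has length at least $\ell_0$. Hence the $\ell_0$ letters which follow $s$ on the circle are $X_{i+1}^*\cdots X^*_{i+\ell_0}=y_{\ell_0}(H_i)$.

Since $i<j$, the following event $E_i$ occurs: $\Omega$ holds, $H_i$ does not end in a repeat, and some point of $\mathcal C(I_i)$ is followed by $y_{\ell_0}(H_i)$. This event is determined by the data and the walk up to $I_i$. On it, $\tilde I_i$ is such a point with conditional probability at least $1/(3q\kappa)$.

Apply Lemma 5.5 with $i$ in place of $j$, so that $\tau=\tilde I_i$. We obtain

$$\mathbb P[E_i]\le3q\kappa\big(\epsilon_n+\mathbb P[X_{\tau+1}^{\tau+\ell_0}=y_{\ell_0}(H_i')]\big)\le3q\kappa\big(\epsilon_n+\rho(\ell_0)+O(n^{-1/2})\big),$$

where the last step uses (5.12) and Lemma 5.1. Summing over $i$ completes the proof. □

*Proof of Theorem 5.1.* Put $u(t)=\mathbb E^*[f(I_0)|\tau=t]$ and $\Gamma(t)=n^{-1}\sum_{1\le s<t}u(s)m_{s+1}$. Then $\langle f,Q^{j+1}m\rangle=n^{-1}\sum_tu(t)m(t+1)$. Expanding the square gives

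$$\mathbb E[\langle f,Q^{j+1}m\rangle^2]=2\,\mathbb E[f(I_0)\Gamma(\tau)m(\tau+1)]+O(q^2/n).$$

For the given $\Delta$, define $u'(s)$ like $u(s)$, using a backward walk from $s$ with the modified classes, and with $f$ set to zero on $\Delta$. Then $\Gamma'=n^{-1}\sum_{1\le s<\tau}u'(s)m_{s+1}$ is $\mathcal G$-measurable.

On $\Omega$, $|u(s)-u'(s)|$ is at most twice the probability that the unmodified backward walk from $s$ visits a cell meeting $\Delta$. These cells contain at most $3q\kappa L$ points, and the walk preserves the uniform distribution. Therefore

$$n^{-1}\sum_s|u(s)-u'(s)|\le6q\kappa(J+1)L/n,$$

and $|\Gamma(\tau)-\Gamma'|=\tilde O(n^{-1/2})$ on $\Omega$.

By (5.12) and the martingale property, $\mathbb E[m_{\tau+1}|\mathcal G]$ is negligible in $L_1$. Since $f(I_0')\Gamma'$ is $\mathcal G$-measurable and $O(q)$, we conclude that

$$\mathbb E[\langle f,Q^{j+1}m\rangle^2]\le Cq^2\,\mathbb P[I_0\ne I_0']+\tilde O(n^{-1/2}).$$

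Lemmas 5.5 and 5.6 bound the last probability by $O(q^{-M})$ for every $M$. □

This establishes (5.9) and (5.10). Assertion (i) of Theorem 4.1 follows from Lemma 5.3 with $r=R_n$, and by polarization for vector-valued $f$.

For (ii), it suffices to treat an arbitrary data-dependent choice from the finite set $\mathfrak D_n$. Passing to subsequences, we may assume that $\theta_n\to\theta$ and $\Sigma_n\to\Sigma$. We use the martingale central limit theorem, cf. Hall and Heyde (1980, Ch. 3): if the differences in an array are bounded by a null sequence, and their sum of squares or of conditional variances converges in probability to a constant, then the sum is asymptotically normal with that variance. Apply it to linear combinations of the components of $f$. By Lemma 5.2, $n^{1/2}(U_n-\theta_n)\Rightarrow\mathcal N(0,\Sigma)$. By Lemma 5.3 and (5.10), $n^{1/2}(U_n^*-\theta_n^*)$ has the same conditional limit in probability. The bound on $z_j$ in the proof of Lemma 5.3 gives $\theta_n^*=\theta+o_P(1)$. The delta method, (B1) and Pólya's theorem now yield (ii). □

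**Proof of Theorem 4.2.**

Assumptions (A1) and (A2) hold with $\gamma=1/2$. We again take $f$ centered and bounded by one. By Lemma 5.3 with $r=2$, (5.5) and (5.7), with probability tending to one,

$$nVar^*(U_n^*)=2\sum_{j<J}\alpha_j\langle\bar f,Q^j\bar f\rangle-\|\bar f\|^2+\tilde O(n^{-1/2}).$$

The numbers $1-\alpha_j$ are negligible for $j\le J/4$, and so is $\sum_{j>J/4}|\mathbb E[f_0f_j]|$. It therefore suffices to show, uniformly in $j<J$, that

$$\mathbb E\big|\langle f,Q^jf\rangle-\mathbb E[f_0f_j]\big|=\tilde O(n^{-1/2}).\tag{5.13}$$

*Variance.* Changing one observation changes the last $q$ letters of at most $q$ of the words $Y_t$. Make these changes one word at a time. The context of a point is the longest suffix, of length at most $q$, which it shares with another point. At most one point shares its context exclusively with a given point. So replacing one word changes the contexts of at most three points.

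Moving one point between classes changes the matrix $\Pi$ by at most $8$ in the sum of absolute entries. By telescoping $Q^j$, one observation thus changes $\langle f,Q^jf\rangle$ by at most $CqJ/n$.

Any two continuations of the Markov chain can be coupled so that they differ at a bounded expected number of times. The increments of the Doob martingale of $\langle f,Q^jf\rangle$ are therefore $\tilde O(1/n)$, and its variance is $\tilde O(1/n)$.

*Bias.* Only the first $k_0$ transitions within a word depend on what precedes it. Hence, for a constant $C$ depending on $P$,

$$\mathbb P[X_1^{|w|}=w|\mathcal F_0]\le CP(w),\qquad C^{-1}\le\frac{P(uw)}{P(u)P(w)}\le C\quad\text{if }P(uw)>0.\tag{5.14}$$

For $t\ge q$ we thus have $P(V_t)\le C\kappa/n$ almost surely. Also $|V_t|\ge\max(d,k_0)$, since all words of that length with positive probability lie in $\mathcal V$.

We now call $w$ *rare* if $P(w)\le n^{-1/2}$, and define repeats accordingly. Lemma 5.5 then holds with $\epsilon_n=\tilde O(n^{-1/2})$. Indeed, only the last paragraph of its proof changes. If $v'$ is not rare, (5.14) gives $P(v'')\le C\kappa n^{-1/2}$. For given $(i,k)$, the word $v''$ can be read from $V_{I_i'}$ and is $\mathcal G$-measurable. By (5.12) and (5.14), it occurs at its prescribed place after $\tau$ with probability $\tilde O(n^{-1/2})$.

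Let $p(x|H)$ be the true transition probability given the last $k_0$ letters of $H$, extended arbitrarily where it is undefined. Let $|\chi(H,x)|\le1$, with $\chi(H,x)=0$ whenever $H$ ends in a repeat. Up to errors $\tilde O(n^{-1/2})$,

$$\mathbb E[\chi(H_j,X_{j+1}^*)]=\mathbb E[\chi(H_j',X_{\tau+1})]=\mathbb E\sum_x\chi(H_j',x)p(x|H_j')=\mathbb E\sum_x\chi(H_j,x)p(x|H_j).\tag{5.15}$$

The outer equalities use Lemma 5.5. The middle one uses (5.12) and the fact that, on $\Omega$, $V_\tau$ is a suffix of $H_j'$.

Compare $H_j$ with the true record $H_j^\circ=c_{\mathcal V}(X_{-\infty}^0)X_1^j$, which evolves exactly according to $p$. Since $I_0$ is uniform and independent of the data, the laws of $H_0$ and $H_0^\circ$ are within $q/n$ in total variation. Restrict the laws of $H_j$ and $H_j^\circ$ to records with no repeat at the stages $0,\dots,j-1$. By (5.15), the $L_1$-distance between the restricted laws increases by at most $\tilde O(n^{-1/2})$ from $j$ to $j+1$. Hence it is $\tilde O(n^{-1/2})$ for all $j\le J$.

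It remains to bound the probability of a repeat in the true record. Fix a time $i\le J$ and a lag $\lambda\le J+q$. If a rare word ends at both $i-\lambda$ and $i$, so does its shortest rare suffix $w$. With $z=X_{i-\lambda+1}^i$, the word $w$ is a suffix of $wz$, and hence of $\cdots zzz$. So $w=w(z)$ is determined by $z$. By (5.14), the event has probability at most

$$\sum_zP(w(z)z)\le Cn^{-1/2}\sum_zP(z)\le Cn^{-1/2}.$$

Summing over $i$ and $\lambda$, we find that the unrestricted laws of $H_j$ and $H_j^\circ$ are within $\tilde O(n^{-1/2})$ in total variation.

On $\Omega\cap\{I_0,I_j\ge q\}$, the product $f(I_0)f(I_j)$ is the same bounded function of $H_j$ as $f_0f_j$ is of $H_j^\circ$. Therefore

$$\mathbb E[\langle f,Q^jf\rangle]=\mathbb E[f(I_0)f(I_j)]=\mathbb E[f_0f_j]+\tilde O(n^{-1/2}).$$

Together with the variance bound, this proves (5.13). □
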